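# The Carathéodory number of the Fermat rule for Hölder and continuous objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Pareto minimization of finitely many objectives on $R^n$ and ask how many nonzero entries the multiplier in the limiting coderivative Fermat rule must have. For $\alpha$-Hölder objectives with $0<\alpha<1$ and $n\ge3$, the worst-case number is exactly $\lceil n/\alpha\rceil$. In these dimensions the classical bound $n+1$ therefore holds precisely when $\alpha\ge n/(n+1)$, and no bound holds for all continuous objectives. For $n\le2$, in contrast, $n+1$ entries suffice for all continuous objectives. As applications, we treat inequality constraints and the regularity of inequality systems.

**Key words.** Fermat rule – Coderivative – Pareto solution – Carathéodory number – Hölder mapping

## 1. Introduction

This paper concerns the vector optimization problem

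$$R^m_+-\min_{x\in R^n}f(x),\tag{1.1}$$

where $f=(f_1,\dots,f_m):R^n\to R^m$ is continuous and vectors are compared coordinatewise. A point $\bar x$ is a local Pareto solution if no nearby $x$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. It is a local weak Pareto solution if no nearby $x$ satisfies $f_i(x)<f_i(\bar x)$ for all $i$.

Zheng and Ng [13] proved Fermat rules for closed multifunctions between Banach spaces. For (1.1), their Theorem 4.2 says that at every local Pareto solution the set

$$\Lambda(f,\bar x):=\Big\{\lambda\in R^m_+:\ \sum_i\lambda_i=1,\ \ 0\in D_F^*f(\bar x)(\lambda)\Big\}\tag{1.2}$$

is nonempty, where $D^*_F$ is the limiting coderivative (see Section 2). No Lipschitz condition is required. The rule has since been extended to constrained problems and other solution concepts, and derived from openness theorems (see [3–5, 14]).

For smooth or convex objectives more is known. The inclusion in (1.2) then writes $0$ as a convex combination of (sub)gradients, so Carathéodory's theorem gives a multiplier with at most $n+1$ nonzero entries, however large $m$ is. The closest earlier work we know develops this reduction. Ward [11] and Ehrgott and Nickel [6] reduce the number of criteria in convex and quasiconvex problems. Gebken, Peitz and Dellnitz [7] study vanishing multipliers in smooth problems. These arguments rely on convexity or on gradients, whereas the coderivative of a continuous mapping need not split into contributions of the individual objectives.

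We determine how far the rule of [13] can be improved in this direction. For $0<\alpha<1$, let $\kappa(n,\alpha)$ be the least number with the following property: for every $m$, every locally $\alpha$-Hölder $f:R^n\to R^m$ and every local Pareto solution $\bar x$, some $\lambda\in\Lambda(f,\bar x)$ has at most $\kappa(n,\alpha)$ nonzero entries. Define $\kappa(n,0)$ in the same way for continuous mappings. We prove that

$$\kappa(n,\alpha)=\begin{cases}n+1& n\le2,\ \ 0\le\alpha<1,\\ \lceil n/\alpha\rceil& n\ge3,\ \ 0<\alpha<1,\\ \infty& n\ge3,\ \ \alpha=0.\end{cases}\tag{1.3}$$

A dimension count gives the upper bound $\lfloor n/\alpha\rfloor+1$, and this is the easy part. In Section 3 we lower it by one when $n/\alpha$ is an integer, and we construct examples attaining the resulting bound for all $n\ge3$. In Section 4 we show by a planarity argument that in two variables three entries suffice under continuity alone. Section 5 gives the applications.

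## 2. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, $|\cdot|_1$ is the $\ell_1$-norm and $B(x,r)$ is the closed cube $\{u:\|u-x\|\le r\}$. We write $e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$ and $\max y=\max_iy_i$. Lebesgue outer measure in the space under consideration is denoted by $|E|$.

We use the theorems of Rademacher and Lebesgue on differentiation (cf. [8]). We also use the fact, immediate from the definition of Hausdorff measure, that an $\alpha$-Hölder mapping $h$ satisfies

$$\mathcal H^s(h(E))\le C\,\mathcal H^{\alpha s}(E)\quad\text{and}\quad\dim_Hh(E)\le\alpha^{-1}\dim_HE.\tag{2.1}$$

For continuous $f$, the Fréchet coderivative is defined by declaring $x^*\in\hat D^*f(x)(\lambda)$ if

$$\liminf_{u\to x}\frac{\langle\lambda,f(u)-f(x)\rangle-\langle x^*,u-x\rangle}{\|u-x\|+\|f(u)-f(x)\|}\ge0.\tag{2.2}$$

One has $x^*\in D_F^*f(x)(\lambda)$ if $x_s^*\in\hat D^*f(x_s)(\lambda_s)$ for some sequence $(x_s,x_s^*,\lambda_s)\to(x,x^*,\lambda)$.

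**Definition 2.1.** A nonempty set $I\subset\{1,\dots,m\}$ is *regular* at $\bar x$ if there are $c,\varepsilon>0$ such that, for all $x\in B(\bar x,\varepsilon)$ and $r\in(0,\varepsilon]$, some $u\in B(x,r)$ satisfies
$$f_i(u)\le f_i(x)-cr\quad\text{for all }i\in I.$$
Otherwise $I$ is *singular*.

With $f_I=(f_i)_{i\in I}$, regularity means that $x\mapsto f_I(x)+R^I_+$ is open at a linear rate around $(\bar x,f_I(\bar x))$. At a local weak Pareto solution the full index set is singular. This conflict between openness and optimality is also the starting point of [5].

For the rest of this section, $I$ is a singular set that is minimal under inclusion. We renumber so that $I=\{1,\dots,p\}$.

**Lemma 2.1.** *For every $\varepsilon>0$ there are a cube $B=B(x_0,r)\subset B(\bar x,\varepsilon)$, a smooth function $\varphi$ with $|\nabla\varphi|_1\le\varepsilon$ on $B$, and $c>0$, such that $g:=f_I-f_I(x_0)+\varphi\mathbf 1$ has the following properties.*

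*(a) $g(x_0)=0$, and $\max g>0$ on $\partial B$.*

*(b) For each $x\in B$ and $i\in I$ there is a 1-Lipschitz curve $\gamma:[0,\tau]\to B$ with $\gamma(0)=x$, $\gamma(\tau)\in\partial B$ and*
$$g_j(\gamma(s))\le g_j(x)-cs\quad\text{for all }j\ne i,\ s\in[0,\tau].$$

We call such a curve an *$i$-curve*.

*Proof.* After decreasing $\varepsilon$, we may assume that every nonempty $I\setminus\{i\}$ is regular with constants $2c$ and $\varepsilon$, where $\varepsilon\le c$. Put $\eta=\varepsilon/(8n)$. Since $I$ is singular, there are $x_0\in B(\bar x,\eta)$ and $r\in(0,\eta]$ such that $\max(f_I-f_I(x_0))>-\eta r$ on $B=B(x_0,r)$. Let
$$\varphi(u)=\frac\eta r\sum_j(u_j-x_{0,j})^2.$$
Then $\varphi\ge\eta r$ on $\partial B$, which gives (a), and $|\nabla\varphi|_1\le\varepsilon$ on $B(x_0,2r)$.

Assertion (b) is trivial if $p=1$. Otherwise let $0<h\le r$. From any point of $B$, a step of length at most $h$ decreases every $g_j$, $j\ne i$, by at least $ch$. Starting at $x$, repeat such steps until the point leaves $B$. This takes $O(1/h)$ steps because $g$ is bounded on $B(x_0,2r)$. Interpolating linearly, with time $h$ for each step, gives 1-Lipschitz curves of bounded duration. The Arzelà–Ascoli theorem yields $\gamma$ as $h\to0$. □

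Given such $B$ and $g$, define
$$V(a):=\min_{x\in B}\ \max(g(x)-a),\qquad\sigma(a):=a+V(a)\mathbf 1\qquad(a\in R^p).$$
The function $V$ is Lipschitz and nonincreasing in each variable, and

$$V(a+t\mathbf 1)=V(a)-t,\qquad V(\sigma(a))=0,\qquad V(g(x))\le0\quad(x\in B).\tag{2.3}$$

Let $\Pi=\{a:\sum a_i=0\}$ and let $\pi$ be the projection onto $\Pi$ along $\mathbf 1$. Thus $\pi(\sigma(a))=a$ on $\Pi$. By (a), there is a closed ball $A$ of positive radius about $0$ in $\Pi$ such that, for $a\in A$, all minimizers in the definition of $V(a)$ lie in $\operatorname{int}B$.

**Lemma 2.2.** *(i) If $a\in R^p$ and $x\in\operatorname{int}B$ is a local minimizer of $\max(g-a)$, then $g(x)-a\in R\mathbf 1$.*

*(ii) For $a\in A$, the set $\{x\in B:g(x)\le\sigma(a)\}$ is nonempty and lies in $\operatorname{int}B$, and $g=\sigma(a)$ on it.*

*(iii) For almost every $a\in A$, $V$ is differentiable at $\sigma(a)$. For such $a$, the vector $\lambda=-\nabla V(\sigma(a))$ is nonnegative with sum $1$, and*
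$$-\nabla\varphi(z)\in\hat D^*f(z)(\lambda,0)\quad\text{whenever }z\in B,\ g(z)=\sigma(a).$$

*Proof.* If the $i$th coordinate of $g(x)-a$ were not maximal, then $\max(g-a)$ would decrease along the start of an $i$-curve from $x$. This proves (i). The set in (ii) is the set of minimizers for $V(a)$, so (ii) follows.

The set of differentiability points of $V$ is invariant under translation along $\mathbf 1$. The first assertion of (iii) thus follows from the theorems of Rademacher and Fubini. Monotonicity and (2.3) give $\lambda\ge0$ and $\sum\lambda_i=1$. Finally, $V(g(x))\le0=V(g(z))$ implies
$$\langle\lambda,g(x)-g(z)\rangle\ge-o(\|g(x)-g(z)\|),$$
which gives (2.2). □

Letting $\varepsilon\to0$ and taking a convergent subsequence of the vectors $\lambda$, we obtain the following.

**Proposition 2.1.** *The set $\Lambda(f,\bar x)$ contains a vector supported in $I$. If, for all small $\varepsilon$, some $\lambda$ in Lemma 2.2(iii) has a zero entry, then $\Lambda(f,\bar x)$ contains a vector with at most $p-1$ nonzero entries.*

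## 3. Sparse Fermat rules for Hölder objectives

We begin with the upper bound.

**Theorem 3.1.** *Let $0<\alpha<1$ and let $f$ be $\alpha$-Hölder near a local weak Pareto solution $\bar x$ of (1.1). Then some $\lambda\in\Lambda(f,\bar x)$ has at most $\lceil n/\alpha\rceil$ nonzero entries.*

*Proof.* Take a minimal singular set and use the notation of Section 2, with $\varepsilon$ small. Put
$$k=p-1,\qquad H=\pi\circ g,\qquad K=\{x\in B:g(x)\in\sigma(A)\}.$$
Then $K$ is compact and $H(K)=A$, so (2.1) gives

$$p-1\le n/\alpha.\tag{3.1}$$

If this inequality is strict, then $p\le\lceil n/\alpha\rceil$ and Proposition 2.1 applies. Assume therefore that $\alpha k=n$, so that $k>n$. By Proposition 2.1, it suffices to rule out that all vectors $\lambda$ in Lemma 2.2(iii) are strictly positive. Suppose they are.

Choose a Borel mapping $s:A\to K$ with $H(s(a))=a$, for instance the lexicographically least preimage. Then $g(s(a))=\sigma(a)$. Let $\mu$ be the image under $s$ of Lebesgue measure on $A$. By (2.1),
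$$\mu(E)\le|H(E)|\le C|E|\quad\text{for Borel }E\subset B.$$
So $\mu$ is a nonzero absolutely continuous measure carried by $K$. By Lebesgue's theorem, we can choose $z=s(a)$ such that $V$ is differentiable at $g(z)$, $z$ is a density point of $K$, and $\mu(B(z,r))\ge c_0r^n$ for some $c_0>0$ and all small $r$. Let $\lambda=-\nabla V(g(z))$.

Put $W=B(0,1)$. For a suitable sequence $r_l\to0$, the mappings
$$F_l(x)=r_l^{-\alpha}\big(g(z+r_lx)-g(z)\big)$$
converge uniformly on $W$ to an $\alpha$-Hölder mapping $F$. Since $V\circ g=0$ on $K$, we have $\langle\lambda,g(x)-g(z)\rangle=o(\|x-z\|^\alpha)$ for $x\in K$. As $z$ is a density point, every point of $W$ is a limit of points $x_l\in W$ with $z+r_lx_l\in K$. Hence $F(W)\subset\lambda^\perp$. Moreover,
$$|\pi F_l(W)|=r_l^{-\alpha k}\,|H(B(z,r_l))|\ge c_0.$$
Every neighborhood of the compact set $\pi F(W)$ contains $\pi F_l(W)$ for large $l$. Therefore $|\pi F(W)|\ge c_0$, and $F(W)$ has positive measure in the $k$-dimensional space $\lambda^\perp$.

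We claim that the boundary of $F(W)$ in $\lambda^\perp$ lies in $F(\partial W)$. Since $\lambda$ is strictly positive, there is $c_1>0$ with $\max y\ge c_1\|y\|$ on $\lambda^\perp$. Let $x\in W$ and $F(x)\notin F(\partial W)$. For $y\in\lambda^\perp$ close to $F(x)$,
$$\max(F(x)-y)<\min_{u\in\partial W}\max(F(u)-y).$$
For large $l$, the function $\max(F_l-y)$ thus has a minimizer $x_l\in\operatorname{int}W$. Lemma 2.2(i) gives $F_l(x_l)-y\in R\mathbf 1$. A cluster point $x'$ of $(x_l)$ satisfies $F(x')-y\in R\mathbf 1\cap\lambda^\perp=\{0\}$. So $y\in F(W)$, and the claim follows.

A compact set and its boundary have the same projection onto a hyperplane. The boundary of $F(W)$ therefore has Hausdorff dimension at least $k-1$. By the claim and (2.1),

$$k-1\le(n-1)/\alpha.\tag{3.2}$$

Since $\alpha=n/k$, this says $k\le n$, a contradiction. □

*Remark.* The case $\alpha k=n$ cannot be excluded by the size of the image alone: $(n/k)$-Hölder surjections $R^n\to R^k$ exist for all $k\ge n$ [2, Corollary 4.1].

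**Example 3.1.** For $f(x)=(x_1,\dots,x_n,-\sum_jx_j)$, the origin is a Pareto solution and $\Lambda(f,0)=\{\mathbf 1/(n+1)\}$. Thus $\kappa(n,\alpha)\ge n+1$.

The next theorem supplies the remaining lower bounds.

**Theorem 3.2.** *Let $k>n\ge3$ be integers, $0<\alpha<n/k$ and $0<\theta\le1$. There are an $\alpha$-Hölder mapping $f:R^n\to R^{k+1}$ and a point $\bar x$ which is the unique global minimizer of $\sum_if_i$, such that*
$$|\lambda_i-\lambda_{k+1}|\le\theta\quad(i=1,\dots,k)\qquad\text{for every }\lambda\in\Lambda(f,\bar x).$$
*In particular, $\bar x$ is a Pareto solution, and if $\theta<1/(2k+2)$, every multiplier has $k+1$ nonzero entries.*

The idea is to code points $y\in R^k$ by redundant signed digits (cf. [1]) and to store the digit strings in a Cantor set in $R^n$. Each string has a cost, and fine digits are slightly more expensive than coarse ones. Changing one digit moves $y$ in a chosen coordinate direction at little cost, which pins down the multiplier. If the digit overflows, carrying lowers the cost. We realize the carries by wires along which all objectives decrease. The wires are routed in general position, as in orthogonal graph drawing (cf. [12]), and this is where $n\ge3$ is used.

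*Proof.* **Step 1: digits and carries.** Fix an integer $M\ge24k/\theta$. Put $\delta_0=r_0=1$ and, for $l\ge1$,
$$M_l=2^lM,\quad N_l=\lceil(2M_l+3)^{k/n}\rceil,\quad\delta_l=\frac{\delta_{l-1}}{M_l},\quad r_l=\frac{r_{l-1}}{2N_l},\quad\theta_l=\sum_{j=1}^l\frac{24k}{M_j}\le\theta.$$
Then $\log_2(1/\delta_l)=l^2/2+O(l)$ and $\log_2(1/r_l)=kl^2/(2n)+O(l)$. Since $\alpha k<n<k$, for each fixed $j\ge0$ we have

$$r_l=o(\delta_{l+j})\quad\text{and}\quad\delta_l=o(r_{l+j}^\alpha)\qquad(l\to\infty).\tag{3.3}$$

A *node* of length $l$ is a string $v=(d_1,\dots,d_l)$ with $d_j\in Z^k$, $\|d_j\|\le M_j$ for $j<l$, and $\|d_l\|\le M_l+1$. It is *admissible* if $\|d_l\|\le M_l$, and *overflowing* otherwise. Write $v|_j=(d_1,\dots,d_j)$ and
$$y(v)=\sum_j\delta_jd_j,\qquad t(v)=\sum_j\theta_j\delta_j|d_j|_1.$$
The same formulas define $y(d)$ and $t(d)$ for infinite strings $d$ with $\|d_j\|\le M_j$ for all $j$. The *height* of a node of length $l$ is
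$$h(v)=\begin{cases}t(v)+8k\delta_l&v\text{ admissible},\\ t(v)-8k\delta_l&v\text{ overflowing}.\end{cases}$$
Heights are positive, because an overflowing node has $t(v)\ge\theta_l\delta_lM_l\ge24k\delta_l$.

For $l\ge2$ we define a successor $v^+$. If $v$ is admissible, let $v^+=(v,0)$. Then $y$ is unchanged and $h$ drops by at least $4k\delta_l$.

If $v$ is overflowing, define $\chi\in Z^k$ by $\chi_i=\operatorname{sign}d_{l,i}$ if $|d_{l,i}|=M_l+1$, and $\chi_i=0$ otherwise. Put
$$u=(d_1,\dots,d_{l-2},d_{l-1}+\chi),\qquad d'=d_l-M_l\chi.$$
Then $u$ is a node, $\|d'\|\le M_l$, $y(u)+\delta_ld'=y(v)$, and
$$t(u)+\theta_l\delta_l|d'|_1\le t(v)-(\theta_l-\theta_{l-1})\delta_{l-1}|\chi|_1\le t(v)-24k\delta_l.$$
If $u$ is admissible, let $v^+=(u,d')$. Then $y$ is unchanged and $h$ drops by at least $8k\delta_l$. If $u$ is overflowing, let $v^+=u$. Then $|y(v)-y(v^+)|_1\le k\delta_{l-1}$ and $h$ drops by at least $8k\delta_{l-1}$.

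In all cases $v^+$ has length $l-1$, $l$ or $l+1$, begins with $v|_{l-2}$, and satisfies

$$h(v)-h(v^+)\ge\max\{\delta_l,\ 4|y(v)-y(v^+)|_1\}.\tag{3.4}$$

**Step 2: placing the strings in $R^n$.** The interval of generation $0$ is $[0,1]$. Divide each interval of generation $l-1$ into $2N_l$ equal closed parts. The odd-numbered parts are intervals of generation $l$, and the interior of the second part is a *gap* of generation $l$. Gaps are pairwise disjoint, and a gap of generation $l$ misses all intervals of generation at least $l$. A cube of generation $l$ is a product of $n$ intervals of generation $l$. Distinct such cubes are at distance at least $r_l$.

Since $N_l^n\ge(2M_l+1)^k$, we can assign distinct cubes $Q(v)$ of generation $l$ to the admissible nodes of length $l$ so that $Q(v)\subset Q(v|_{l-1})$. An infinite string $d$ determines the point $x(d)\in\bigcap_lQ(d|_l)$. These points are distinct and form a compact set $K_0$.

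For nodes of length $l\ge3$, there are at most $N_l^{3n}<r_l/r_{l+3n}$ possible triples $(d_{l-2},d_{l-1},d_l)$. Number them $1,2,\dots$, and let $\nu(v)$ be the number of the triple of $v$. With $a$ the lowest corner of $Q(v|_{l-1})$, put
$$P(v)=a+(r_l+\nu(v)\,r_{l+3n})\mathbf 1.$$
Each coordinate of $P(v)$ belongs to $r_{l+3n}Z$, lies in a gap of generation $l$, and determines both $l$ and $\nu(v)$.

By (3.3), choose $l_0\ge5$ such that $nr_{l-2}\le\delta_l/2$ for all $l\ge l_0$. For a node $v$ of length $l\ge l_0$, the *wire* of $v$ is the path from $P(v)$ to $P(v^+)$ that changes the coordinates one at a time, in the order $1,\dots,n$. It lies in $Q(v|_{l-2})$ and has length at most $\delta_l/2$. Each of its points has a coordinate in a gap of generation at most $l+1$. So it misses all cubes of generation $l+1$, and in particular $K_0$.

We shall use the following property.

(∗) *If two wires, possibly equal, meet, and an endpoint $P(w)$ of one shares a coordinate with an endpoint $P(w')$ of the other, then $w=w'$.*

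Indeed, $w$ and $w'$ have the same length $j$ and the same last three digits. The wires lie in $Q(w|_{j-3})$ and $Q(w'|_{j-3})$, so these cubes meet and the other digits agree too.

Since $v\neq v^+$, (∗) shows that each wire has $n$ nondegenerate segments. Let $K$ be the union of $K_0$ and all wires. It is compact, because the finitely many wires of nodes of length $l$ lie within distance $r_{l-2}$ of $K_0$.

**Step 3: a mapping $F=(Y,T):K\to R^k\times R$.** Set $F(x(d))=(y(d),t(d))$. On the last segment of the wire of $v$, set
$$F(x)=\big(y(v^+),\ h(v^+)+\|x-P(v^+)\|\big).$$
Extend $F$ continuously to the rest of this wire so that it is affine in arc length there and $F(P(v))=(y(v),h(v))$.

To see that $F$ is well defined, suppose that $x$ lies on segment $i$ of the wire of $v$ and on segment $i'\ge i$ of the wire of $w\ne v$. If $i'<n$, then $P(v)_n=x_n=P(w)_n$, contrary to (∗). Hence $i'=n$, and $x$ agrees with $P(w^+)$ in its first $n-1$ coordinates.

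- If $i\ge2$, the first coordinate gives $v^+=w^+$. Then $x$ is on the last segment of both wires, and the two values agree.
- If $i=1$, the second coordinate gives $v=w^+$, because $2\le n-1$. Then $x=P(v)$, and both values equal $(y(v),h(v))$.

On the first $n-1$ segments of the wire of $v$, the total drop of $T$ is at least $(h(v)-h(v^+))/2$. By (3.4) and the bound on the length, whenever $x'$ comes after $x$ on a wire,

$$T(x)-T(x')\ge\max\{\|x'-x\|,\ 2|Y(x')-Y(x)|_1\}.\tag{3.5}$$

**Step 4: $F$ is $\alpha$-Hölder.** Give the points of $K_0$ rank $\infty$. For any other point of $K$, fix a node whose wire contains it, and let the rank be the length of that node. If $x$ has rank $l$ and $j\le l-2$, then $x\in Q(u)$ for an admissible $u$ of length $j$. Summing the contributions of the later digits gives

$$\|F(x)-(y(u),t(u))\|\le C\delta_j.\tag{3.6}$$

Here and below, $C$ denotes constants independent of the points and indices.

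Let $x\ne x'$ have ranks $l\le l'$. Put $\rho=\|x-x'\|<1$ and choose $j$ with $r_{j+1}\le\rho<r_j$.

Suppose first that $j<l+3n+3$, and let $j'=\min\{j,l-2\}$. The two points lie in the same cube of generation $j'$, and $j-j'\le3n+5$. By (3.6) and (3.3),
$$\|F(x)-F(x')\|\le C\delta_{j'}\le Cr_{j+1}^\alpha\le C\rho^\alpha.$$

Otherwise $l$ is finite and $\rho<\eta:=r_{l+3n+3}$. The point $x$ lies on a segment $S$ of its wire, with endpoints in $\eta Z^n$. Disjoint axis-parallel boxes with vertices in $\eta Z^n$ are at distance at least $\eta$. Hence $x'$ lies in no cube of generation $l+1$, and so $l'\le l+2$. Thus $x'$ also lies on a segment $S'$ of its wire with endpoints in $\eta Z^n$, and $S\cap S'\ne\emptyset$.

As $S$ and $S'$ are products of intervals, they have a common point whose coordinates lie between those of $x$ and $x'$. By (3.6) and (3.3), $F$ is Lipschitz on both segments with constant at most $1+C\delta_{l-2}/\eta\le C\eta^{\alpha-1}$. Therefore
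$$\|F(x)-F(x')\|\le C\eta^{\alpha-1}\rho\le C\rho^\alpha.$$

**Step 5: extension to $R^n$.** Let $L$ be a Hölder constant of $F$, let $L'=(2k+1)L+1/\alpha$, and let $d_K$ be the distance to $K$. Using McShane's formula [9], extend $F$ by
$$Y_i(x)=\min_{z\in K}\{Y_i(z)+L\|x-z\|^\alpha\},\qquad T(x)=\min_{z\in K}\{T(z)+L\|x-z\|^\alpha\}+L'd_K(x)^\alpha.$$
These functions are $\alpha$-Hölder. Define
$$f_i=T+Y_i\quad(i\le k),\qquad f_{k+1}=T-\sum_{i=1}^kY_i,\qquad\bar x=x(0,0,\dots).$$
Then $\sum_if_i=(k+1)T$ vanishes at $\bar x$ and is positive elsewhere.

**Step 6: the multipliers.** Call $x$ *steep* if (3.5) holds for points $x'\ne x$ arbitrarily close to $x$. All points on wires are steep, except possibly the finitely many $P(w)$ with $w$ of length $l_0-1$. These differ from $\bar x$.

Points with $0<d_K(x)\le1$ are steep too. Move from $x$ a distance $s<d_K(x)$ towards a nearest point of $K$, and put
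$$D=d_K(x)^\alpha-(d_K(x)-s)^\alpha\ge\alpha s.$$
By concavity of $r\mapsto r^\alpha$, each minimum in Step 5 changes by at most $LD$. So $Y$ changes by at most $kLD$ in the $\ell_1$-norm, while $T$ drops by at least $(L'-L)D\ge2kLD+s$.

Next let $x=x(d)$, and suppose that for some $i$ and some sign $\epsilon$ we have $d_{l,i}=\epsilon M_l$ for all large $l$. The nodes $v_l=(d_1,\dots,d_{l-1},d_l+\epsilon e_i)$ are then overflowing, and $x'=P(v_l)$ satisfies
$$\|x'-x\|\le r_{l-1}=o(\delta_l),\qquad|Y(x')-Y(x)|_1\le3k\delta_l,\qquad T(x)-T(x')\ge7k\delta_l.$$
So $x$ is steep.

Consequently, a point $x$ near $\bar x$ that is not steep has the form $x(d)$, where for every $i$ and $\epsilon$ there are infinitely many $l$ with $\|d_l+\epsilon e_i\|\le M_l$. Replacing $d_l$ by $d_l+\epsilon e_i$ gives points $x'\in K_0$ with

$$\|x'-x\|=o(\delta_l),\qquad Y(x')-Y(x)=\epsilon\delta_le_i,\qquad|T(x')-T(x)|\le\theta\delta_l.\tag{3.7}$$

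Now let $\lambda\in\Lambda(f,\bar x)$, and take $x_s^*\in\hat D^*f(x_s)(\lambda_s)$ with $(x_s,x_s^*,\lambda_s)\to(\bar x,0,\lambda)$. Write
$$\langle\lambda_s,f\rangle=\tau_sT+\langle\xi_s,Y\rangle,\qquad\tau_s=\sum_i\lambda_{s,i},\qquad\xi_{s,i}=\lambda_{s,i}-\lambda_{s,k+1}.$$
Since $\tau_s\to1$ and $\limsup\|\xi_s\|\le1$, for large $s$ we have
$$\tau_s-\tfrac12\|\xi_s\|-|x_s^*|_1\ge\tfrac14.$$
If $x_s$ were steep, then at the points $x'$ of (3.5) the numerator in (2.2) would be at most $-\frac14(T(x_s)-T(x'))$ and the denominator at most $3(T(x_s)-T(x'))$. This contradicts (2.2).

So (3.7) applies at $x_s$. Inserting it into (2.2) gives $\epsilon\xi_{s,i}+\tau_s\theta\ge0$ for both signs $\epsilon$. Letting $s\to\infty$ proves $|\lambda_i-\lambda_{k+1}|\le\theta$. The last assertion follows because the largest entry of $\lambda$ is at least $1/(k+1)$. □

For $n\ge3$ and $0<\alpha<1$, the integer $k=\lceil n/\alpha\rceil-1$ satisfies $n\le k<n/\alpha$. Example 3.1 (if $k=n$) or Theorem 3.2 (if $k>n$) shows that Theorem 3.1 is sharp. This proves the second line of (1.3), and the third follows by letting $\alpha\to0$.

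*Remark.* One might instead try to build an example with $k+1$ objectives from an open $\alpha$-Hölder mapping $R^n\to R^k$. The last step in the proof of Theorem 3.1 shows that such a mapping must satisfy (3.2). That route gives at most $2+(n-1)/\alpha$ objectives, which is less than $n/\alpha$ when $\alpha<1/2$.

## 4. The planar setting

In one or two variables, Theorem 3.1 can be strengthened and the Hölder assumption dropped. The edge count below is in the spirit of Schnyder's link between planarity and three linear orders [10], although we do not use his theorem.

**Theorem 4.1.** *Let $n\le2$ and let $f:R^n\to R^m$ be continuous. Then every minimal singular set at a point $\bar x$ has at most $n+1$ elements. Hence, if $\bar x$ is a local weak Pareto solution of (1.1), some $\lambda\in\Lambda(f,\bar x)$ has at most $n+1$ nonzero entries.*

*Proof.* The second assertion follows from the first and Proposition 2.1. Take a minimal singular set of size $p$, and fix $B$ and $g$ from Lemma 2.1.

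Suppose that $n=1$ and $p\ge3$, and take $z\in B$ with $g(z)=\sigma(0)$. For two different indices $i$, the $i$-curves from $z$ end at the same endpoint $b$ of $B$. Then $g(b)\le\sigma(0)$, contrary to Lemma 2.2(ii).

Now suppose that $n=2$ and $p\ge4$.

**Step 1: many minimal values on one level.** Choose $\beta>0$ with $\max g>\beta$ on $\partial B$. Divide $\partial B$ into non-overlapping closed segments $E_1,\dots,E_q$, on each of which some fixed coordinate of $g$ exceeds $\beta$.

Since $V(0)\le0$, we have $\max\sigma(a)<\beta$ on a ball $A'\subset A$. A continuous real function on a ball of dimension at least two has an infinite level set, since a finite set cannot disconnect the ball. As $\sigma$ is injective on $A$, there are $N=24q+1$ distinct vectors $b^s=g(x_s)\in\sigma(A')$ with the same last coordinate $t_0$. By Lemma 2.2(ii) and the choice of $\beta$,

$$x\in B,\ \ g(x)\le b^s\ \Longrightarrow\ g(x)=b^s,\tag{4.1}$$

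$$\text{for each }\nu\text{ there is }j\text{ with }\min_{E_\nu}g_j>\max_sb_j^s.\tag{4.2}$$

From now on we use only continuity, (4.1), (4.2) and Lemma 2.1(b). These survive, with a different $c$, if each $g_j$ is composed with an increasing bi-Lipschitz homeomorphism of $R$. So we may assume that every $b^s\in Z^p$.

Choose $\rho>0$ such that $g_1,\dots,g_{p-1}$ vary by less than $1/10$ on subsets of $B$ of diameter at most $2p\rho$. Then multiply $g_p$ by a large positive integer, so that it drops by at least $1$ by time $\rho$ along every $i$-curve, $i<p$, that lasts so long.

**Step 2: a labelled planar graph.** Let $L(x)=(\lceil g_j(x)\rceil)_{j\le p}$. Every $x$ has a neighborhood on which $L\ge L(x)$. Hence $B$ can be tiled by finitely many closed squares $w$ of side at most $\rho$, each containing a *tag* $x_w$ such that $L\ge L(x_w)$ on $w$. This is Cousin's lemma: otherwise repeated quartering would give squares without such a tiling that shrink to a point.

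Let $\Gamma$ be the graph whose vertices are the following compact sets:

- the tiles;
- the *corners*, meaning the points that are a corner of a tile or an endpoint of some $E_\nu$;
- the *terminals* $E_1,\dots,E_q$.

Two vertices are adjacent if they share a segment of positive length, or if one is a corner contained in the other. The graph is planar. To draw it, thicken the terminals outwards to non-overlapping trapezoids. Then join an interior point of each tile or trapezoid to the corners on its boundary and to one non-corner point of each shared segment.

The vertices containing a given point of $B$ span a connected subgraph. As the vertices form a finite closed cover of $B$, those meeting any given curve in $B$ also span a connected subgraph.

Tiles and corners will be called *cells*, and a corner is its own tag. A cell has label $\ell(w)=L(x_w)$ and *level* $\ell_p(w)$. The label of a terminal is the coordinatewise minimum of $L$ on it. Thus every vertex containing $x$ has label at most $L(x)$.

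**Step 3: merging vertices.** We form disjoint connected *classes* of vertices. Each class has a fixed label, which is at most the label of each of its members. Initially each terminal is a class with its own label. For the levels $t\le t_0$, in increasing order, do the following.

(a) As long as an unassigned cell $w$ of level $t$ is adjacent to a class with label at most $\ell(w)$, add $w$ to such a class.

(b) Make each connected component $Z$ of the remaining cells of level $t$ a new class.

*Claim. The labels of the cells in $Z$ have a least element, which we take as the label of $Z$. Moreover, $Z$ is adjacent to at least three older classes.*

Let $w\in Z$ and $i<p$. Follow an $i$-curve from $x_w$ until time $\rho$ or until it ends, whichever comes first. It meets a terminal or a cell of level less than $t$. Every vertex it meets has label at most $\ell(w)+e_i$, and every cell it meets has its tag within $2\rho$ of $x_w$. So there is a path in $\Gamma$, through such vertices, that starts at $w$ and leaves $Z$. Its first vertex outside $Z$ belongs to an older class $R_i(w)$, whose label is at most $\ell(w)+e_i$.

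Call $w$ *slack* if $g_i(x_w)\le\ell_i(w)-1/10$ for some $i<p$. For this $i$, all labels on the path, and the label of $R_i(w)$, are at most $\ell(w)$. Let $w'$ be the last vertex on the path before it first leaves $Z$. Then $\ell(w')\le\ell(w)$. Also $\ell(w')\ne\ell(w)$, since otherwise $w'$ would have been assigned in (a).

Repeat this passage from $w$ to $w'$ as long as the current cell is slack. It cannot be done $p$ times. Indeed, the tags involved would form a set of diameter at most $2p\rho$, so each of the first $p-1$ label coordinates could drop at most once, while the last is constant. We therefore reach a cell $w^*\in Z$ that is not slack, with
$$\ell(w^*)\le\ell(w)\quad\text{and}\quad|g_j(x_w)-\ell_j(w^*)|<1/5\quad(j<p).$$
For adjacent $u,w\in Z$, the integer vectors $\ell(u^*)$ and $\ell(w^*)$ thus differ by less than $1/2$ in each coordinate, and so are equal. Hence $\ell(w^*)$ is independent of $w\in Z$ and is the least label $\ell(Z)$.

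If $R_i(w^*)=R_j(w^*)$ with $i\ne j$, the label of this class is at most both $\ell(Z)+e_i$ and $\ell(Z)+e_j$, hence at most $\ell(Z)$. A cell of $Z$ adjacent to it would then have been assigned in (a). So these $p-1\ge3$ classes are distinct, which proves the claim.

**Step 4: counting edges.** Let $\mathcal C$ be the family of classes present just before (b) is carried out at level $t_0$, and let $h$ be their number. By the claim, at least $3(h-q)$ pairs of them are adjacent.

No class in $\mathcal C$ has label at most $b^s$. For classes of terminals this follows from (4.2). Any other class in $\mathcal C$ has a label $L(x)$ with $L_p(x)<t_0$, and then $g(x)\le L(x)\le b^s$ would contradict (4.1).

A tile containing $x_s$ has label at most $b^s$, hence equal to $b^s$ by (4.1). It therefore belongs to a new class $Z_s$ of level $t_0$. Again by (4.1), $Z_s$ has label $b^s$. Thus $Z_1,\dots,Z_N$ are distinct, and each is adjacent to at least three classes of $\mathcal C$.

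Delete from $\Gamma$ all vertices in classes of $\mathcal C$. Let $W_1,\dots,W_r$ be those components of the remainder that contain some $Z_s$. Let $d_\nu$ be the number of classes of $\mathcal C$ adjacent to $W_\nu$.

Suppose $Z_s\subset W_\nu$. For each $i\le p$, an $i$-curve from $x_s$ reaches a terminal. It therefore yields a class of $\mathcal C$, adjacent to $W_\nu$, whose label is at most $b^s$ in all coordinates other than $i$. These $p$ classes are distinct, because none has label at most $b^s$. Hence $d_\nu\ge4$.

Contract each class of $\mathcal C$ and each $W_\nu$ to a vertex. A simple planar graph has at most three times as many edges as vertices, so
$$3(h-q)+\sum_\nu d_\nu\le3(h+r).$$
Consequently
$$\sum_\nu d_\nu\le4\sum_\nu(d_\nu-3)\le12q.$$
Thus at most $12q$ classes of $\mathcal C$ are adjacent to any of the $Z_s$. These classes and the $Z_s$ form a bipartite minor of $\Gamma$ with at least $3N$ edges. A simple bipartite planar graph has at most twice as many edges as vertices, so $3N\le2(N+12q)$. This contradicts $N=24q+1$. □

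Together with Example 3.1, this completes the proof of (1.3).

## 5. Inequality constraints and inequality systems

Consider the problem

$$\min f_1(x)\quad\text{subject to}\quad f_i(x)\le0,\quad i=2,\dots,m,\tag{5.1}$$

with continuous data on $R^n$. Constraints that are inactive at a local solution can be discarded, so we assume that all are active. A local solution of (5.1) is then a local weak Pareto solution of (1.1). Theorems 3.1 and 4.1 give the following Fritz John rule.

**Corollary 5.1.** *Let $\bar x$ be a local solution of (5.1) at which all constraints are active. If $n\le2$, some $\lambda\in\Lambda(f,\bar x)$ has at most $n+1$ nonzero entries. If $n\ge3$ and $f$ is $\alpha$-Hölder near $\bar x$ with $0<\alpha<1$, some $\lambda\in\Lambda(f,\bar x)$ has at most $\lceil n/\alpha\rceil$ nonzero entries.*

Both bounds are sharp. In Example 3.1 and Theorem 3.2 we have $f(\bar x)=0$ and $\sum_if_i\ge0$, so $\bar x$ solves (5.1).

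The proofs also give a Helly-type statement for regularity in the sense of Definition 2.1.

**Corollary 5.2.** *Let $f:R^n\to R^m$ be continuous and $\bar x\in R^n$.*

*(i) If $n\le2$, then $\{1,\dots,m\}$ is regular at $\bar x$ if and only if each of its nonempty subsets with at most $n+1$ elements is regular.*

*(ii) If $f$ is $\alpha$-Hölder near $\bar x$ with $0<\alpha<1$, the same holds for every $n$ with $\lfloor n/\alpha\rfloor+1$ in place of $n+1$.*

*(iii) For $n\ge3$, the number in (ii) cannot be replaced by one smaller than $\lceil n/\alpha\rceil$.*

*Proof.* Nonempty subsets of regular sets are regular, and every singular set contains a minimal one. So (i) follows from Theorem 4.1. Assertion (ii) follows from (3.1), whose proof applies to any minimal singular set.

For (iii), take the example of Section 3 with $m=\lceil n/\alpha\rceil$ in which every multiplier has full support. Its full index set is singular. Every nonempty proper subset is regular, since otherwise Proposition 2.1 would give a multiplier supported in it. □

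*Remark.* For $n\ge3$, the bounds in (ii) and (iii) coincide unless $n/\alpha$ is an integer. In that case they differ by one, and we do not know which is correct for regularity. This does not affect (1.3), where Theorem 3.1 settles the integer case.
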